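\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\UU}{\mathbf{U}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{result}{Theorem}
\begin{document}
\begin{frontmatter}
\title{Exactly Equiprobable Codes from a Winner Relaxing Neural Gas of Infinite Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
A vector quantizer with $N$ neurons transmits at most $\ln N$ nats. The winner relaxing neural gas was designed to approach this bound in a continuum limit, using a control parameter that depends on the data dimension. We show that the same algorithm can attain the bound exactly, for every $N\geq 3$, with parameters that depend on $N$ alone: infinite neighborhood range, relaxing parameter $-1$ and diagonal parameter $1-N$. The data may follow any bounded distribution in two or more dimensions that gives no mass to hyperplanes. If the codebook starts on a sufficiently large regular polygon around the data, and the learning rates are small and decrease suitably, online learning converges to an equiprobable code with probability arbitrarily close to one. With two spare coordinates and suitable starting points, the distortion is also arbitrarily close to the least possible for such a code. Conversely, for $N\geq 2d+5$ and a generic smooth density on a $d$-dimensional cube, no other choice of the three parameters has an equiprobable stationary codebook in general position in $\RR^d$.
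\end{abstract}
\end{frontmatter}

\section{Introduction}

Neural vector quantizers such as the neural gas (NG) \cite{MBS} encode a stimulus by the index of the nearest weight vector. The mutual information between stimulus and index is largest when all neurons win equally often. Reaching this state is one of the main purposes of magnification control \cite{BDH,VC,vH}.

Claussen and Villmann \cite{CV} proposed the winner relaxing neural gas (WRNG) for this task. Its appeal is that it stores nothing but the weight vectors: it needs neither firing rates nor a density estimate. Their analysis concerns a continuum of neurons, and the parameter value it recommends requires the intrinsic dimension of the data. In their simulations the entropy of a finite network comes close to its maximum.

In this paper we ask whether a finite WRNG can attain the maximum. We find one point in its three-dimensional parameter space where it does, for all bounded data that give no mass to hyperplanes, provided that it starts from a suitable large codebook and learns slowly enough (Theorem~\ref{thm:conv}). The data need not have a density, a connected support or a well-defined dimension. This point lies far from the settings studied so far. It uses a negative relaxing parameter, which in the continuum theory lowers the magnification, and a large diagonal term, which in that theory has no effect. We then show that for generic smooth densities and $N\geq 2d+5$, every other parameter point misses the maximum at all of its stationary codebooks in general position (Theorem~\ref{thm:unique}).

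\section{The winner relaxing neural gas}

Stimuli $\vv\in\RR^D$ are drawn independently from a distribution $P$ with mean $\mm$. The codebook $\WW=(\ww_1,\dots,\ww_N)$ has the centroid $\bar\ww=\frac1N\sum_i\ww_i$. The rank $k_i\in\{0,\dots,N-1\}$ of neuron $i$ is its position when the weight vectors are sorted by distance from $\vv$, and the neuron $s$ of rank $0$ is the winner. Ties will have probability zero throughout. With $h_i=e^{-k_i/\lambda}$, the learning rule of \cite{CV} is $\triangle\ww_i=\epsilon\,\mathbf G_i(\vv)$, where
\begin{equation}
\mathbf G_i(\vv)=h_i(\vv-\ww_i)+\delta_{is}\Big[(\xi+\kappa)(\vv-\ww_i)-\kappa\sum_jh_j(\vv-\ww_j)\Big].
\label{rule}
\end{equation}
As in the averaged equation of \cite{CV}, both terms carry the same learning rate. We allow $0<\lambda\leq\infty$ and all real $\kappa,\xi$. The usual NG has $\kappa=\xi=0$. We write $\FF_i(\WW)=\int\mathbf G_i\,dP$ for the averaged step, and call $\WW$ \emph{stationary} if $\FF(\WW)=0$.

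Let $p_i$ be the probability that neuron $i$ wins. The mutual information is the entropy
\begin{equation}
H=-\sum_ip_i\ln p_i\leq\ln N .
\end{equation}
Equality holds exactly when the codebook is \emph{equiprobable}, that is, $p_i=1/N$ for all $i$.

For data of intrinsic dimension $d$, the continuum theory of \cite{CV} predicts a codebook density proportional to $P^\alpha$ with $\alpha=\frac1{1-\kappa}\frac d{d+2}$, whatever $\xi$ is. It therefore recommends $\kappa=2/(d+2)$, with a rescaling for finite $\lambda$. The choice $\xi=0$ is recommended there because the simulations were unstable for $|\xi|\geq1$.

\section{Attaining the maximal entropy}

The oldest approaches to equiprobable coding change the winner rule. The conscience mechanism \cite{DeS} and frequency sensitive learning \cite{Ah} keep a counter for each neuron and handicap frequent winners; their limitations are discussed in \cite{vH}. A second group keeps the winner rule and controls the exponent $\alpha$, by density-dependent learning rates or weights \cite{BDH,HHV}, by nonlinear updates \cite{VC}, or by winner relaxing \cite{Cl,CV}. An exponent describes the limit of many neurons. It does not determine the winning probabilities of a finite network.

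Exact results are available in optimal transport. Aurenhammer, Hoffmann and Aronov \cite{AHA} showed that for fixed sites one can prescribe all cell probabilities by adding biases to the squared distances, and that these biases solve a convex problem. They can be computed by stochastic gradient steps \cite{GCPB} or by a Newton method \cite{KMT}. Here again every neuron carries an extra variable that enters the winner rule.

We will see that the WRNG can solve this convex problem without extra variables. The difficulty is that sites and biases are then functions of the same weight vectors, so the sites move whenever the biases are adjusted.

\subsection{The balancing parameters}

We choose
\begin{equation}
\lambda=\infty,\qquad\kappa=-1,\qquad\xi=1-N .
\label{par}
\end{equation}
Then all $h_i$ equal $1$, the stimulus cancels from the bracket in (\ref{rule}), and
\begin{equation}
\triangle\ww_i=\epsilon\,\big[(\vv-\ww_i)+\delta_{is}N(\ww_i-\bar\ww)\big].
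\label{bal}
\end{equation}
Every neuron moves towards the stimulus, and the winner is pushed away from the centroid. With
\[
g_i=\frac1N-p_i,\qquad\zz=\bar\ww-\mm,
\]
the averaged step is
\begin{equation}
\FF_i=-\zz-Ng_i(\ww_i-\bar\ww).
\label{avg}
\end{equation}
Hence every equiprobable codebook centered at the data mean is stationary. We prove that learning finds such a codebook under three assumptions.

\emph{(A1) Data.} $P$ is concentrated on the unit ball of a linear subspace $E\subseteq\RR^D$, possibly $E=\RR^D$. Every affine hyperplane of $E$ has probability zero.

\emph{(A2) Start.} We have $|\ww_i(0)-R\uu_i|\leq1$, where $\uu_1,\dots,\uu_N$ are unit vectors with sum zero that do not all lie on one line. The orthogonal projections $\xx_i(0)$ of the $\ww_i(0)$ onto $E$ are distinct. We denote their largest mutual distance by $\ell$ and their smallest by $\ell/A$.

\emph{(A3) Rates.} The learning rates $\epsilon_n>0$ are nonincreasing, $\sum_n\epsilon_n=\infty$, and
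\[
S=\sum_n\epsilon_n\,\omega(\sqrt{\epsilon_n})<\infty .
\]
Here $\omega(t)$ is the supremum of the probabilities of slabs of width $2t$ in $E$.

For example, if $E=\RR^D$ with $D\geq2$, a regular $N$-gon of radius $R$ satisfies (A2) with $A\leq N/2$.

Under (A1) we have $\omega(t)\to0$ as $t\to0$, since otherwise a subsequence of slabs would converge to a hyperplane of positive probability. Thus (A3) can be met with arbitrarily small $S$: use the rate $1/n_k$ for $n_k$ steps, with $n_k$ growing fast enough. If $\omega(t)=O(t^\nu)$ for some $\nu>0$, the usual schedule $\epsilon_n=1/(n+n_0)$ with large $n_0$ will do. Covering by slabs gives $\omega(kt)\leq k\omega(t)$ for integers $k\geq1$, and $\omega(t)\geq t/2$ for $t\leq1$. In particular,
\begin{equation}
\sum_n\epsilon_n^2\leq\sum_n\epsilon_n^{3/2}\leq2S\qquad\text{if }S<1 .
\label{rates}
\end{equation}

\subsection{Derivation of the convergence}

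The stationary codebooks form a continuum along which the network could drift. We control this drift by bounding the total length of the averaged motion.

The rule is invariant under a change of scale, so we divide all lengths by $R$. The data then lie in a ball of radius $r=1/R$, and $|\WW(0)-\UU|\leq r$, where $\UU=(\uu_1,\dots,\uu_N)$ and $|\WW|=\max_i|\ww_i|$. The function $\omega$ keeps its original meaning. Positive constants $c,C$ may change from line to line, but depend only on $N$ and the scalar products $\uu_i\cdot\uu_j$.

\medskip\noindent\emph{Step 1: Sites and biases.}
Let $\xx_i$ be the projection of $\ww_i$ onto $E$, and let $b_i=|\ww_i|^2/2$. The winner maximizes the score $\xx_i\cdot\vv-b_i$. In this step we regard the distinct sites $\xx=(\xx_i)$ and the biases $b=(b_i)$ as independent variables. Let $B(\xx)$ be the set of biases for which all $p_i$ equal $1/N$.

This set is not empty \cite{AHA}. Indeed, the convex function
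\[
b\mapsto\int\max_i(\xx_i\cdot\vv-b_i)\,dP+\frac1N\sum_ib_i
\]
has the continuous gradient $g$, because ties have probability zero. It is unchanged when a constant is added to all $b_i$, and tends to infinity with $\max b_i-\min b_i$, so it has a minimum. For $b\in B(\xx)$ every neuron wins somewhere in the data ball, whence
\begin{equation}
|b_i-b_j|\leq r|\xx_i-\xx_j| .
\label{spread}
\end{equation}
Thus $B(\xx)$ is compact up to additive constants.

We claim that it depends on the sites in a Lipschitz manner: for every $b\in B(\xx)$ and all distinct sites $\xx'$ there is $b'\in B(\xx')$ with
\begin{equation}
\max_i|b_i'-b_i|\leq Nt,\qquad t=r\max_i|\xx_i'-\xx_i| .
\label{lip}
\end{equation}
Choose $b'\in B(\xx')$ so that $\beta=b'-b$ minimizes $\sum_{i<j}|\beta_i-\beta_j|$. Suppose that for some nonempty proper set $J$ of neurons and some $\tau>0$ we have $\beta_i-\beta_j\geq2t+\tau$ whenever $i\in J$, $j\notin J$. Put
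\begin{equation}
Q(\vv)=\max_{i\in J}(\xx_i\cdot\vv-b_i)-\max_{j\notin J}(\xx_j\cdot\vv-b_j),
\label{Q}
\end{equation}
and define $Q'$ likewise from $\xx',b'$. On the data ball $Q'\leq Q-\tau$, so
\[
\{Q'>0\}\subseteq\{Q'>-\tau\}\subseteq\{Q>0\}.
\]
The two outer sets both have probability $|J|/N$. Lowering $b'_i$ by $\tau$ for all $i\in J$ therefore changes the winner only on a null set. The new biases are still in $B(\xx')$ and give a smaller sum, a contradiction. So consecutive values among the sorted $\beta_i$ differ by at most $2t$, and adding a constant to $b'$ gives (\ref{lip}).

\medskip\noindent\emph{Step 2: The averaged motion as a combination of projections.}
Consider codebooks with distinct sites and $|\WW-\UU|<\varrho$, where $r\leq\varrho\leq1$ and $\varrho$ will be fixed in Step 3. Put $\gamma=(g,\zz)\in\RR^N\times\RR^D$ and $\Gamma(\WW)=|\gamma|$. By (\ref{avg}), $|\FF|\leq C\Gamma$. When the codebook moves with velocity $\FF$, we have $\dot b_i=\ww_i\cdot\FF_i$ and $\dot\zz=\frac1N\sum_i\FF_i$. Both $\ww_i$ and $\ww_i-\bar\ww$ are within $2\varrho$ of $\uu_i$, so
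\begin{equation}
\big|(\dot b,\dot\zz)+M\gamma\big|\leq C\varrho\Gamma,\qquad
M=\begin{pmatrix}NI&U\\U^{T}&I\end{pmatrix},
\label{lin}
\end{equation}
where $U$ is the matrix with rows $\uu_i$. The matrix $U^TU$ has trace $N$ and rank at least two. Its eigenvalues are therefore smaller than $N$, and $M$ is positive definite. We equip the space of vectors $y=(\beta,\zz)$ with the Euclidean norm $\|y\|^2=y^TM^{-1}y$. In this norm the orthogonal projections onto $\{\beta_i=\beta_j\}$ and onto $\{\zz=0\}$ are
\[
\Pi_{ij}y=y-\frac{\beta_i-\beta_j}{2N}M(e_i-e_j,0),\qquad\Pi_0y=y-M(0,\zz),
\]
where the $e_i$ are the coordinate vectors of $\RR^N$.

Now take any $b^*\in B(\xx)$, and set $\beta=b-b^*$ and $y=(\beta,\zz)$. For $i\neq j$ let $f_{ij}$ be the probability that $i$ wins under $b^*$ while $j$ wins under $b$. These are the weights of the exchange graph of Bansil and Kitagawa \cite{BK}. Counting losses and gains gives
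\begin{equation}
g=\sum_{i\neq j}f_{ij}(e_i-e_j).
\label{flow}
\end{equation}
Adding the two score inequalities shows that $f_{ij}>0$ implies $\beta_i>\beta_j$. Consequently
\begin{equation}
-M\gamma=(\Pi_0y-y)+\sum_{f_{ij}>0}\frac{2Nf_{ij}}{\beta_i-\beta_j}\,(\Pi_{ij}y-y).
\label{cone}
\end{equation}
The coefficients are positive and depend on $P$. The projections do not depend on $P$.

\medskip\noindent\emph{Step 3: A function that bounds the remaining length.}
We use the following case of a theorem of G\"unt\"urk and Thao \cite{GT}. For finitely many orthogonal projections onto subspaces of a finite-dimensional Euclidean space there is a constant $L$ such that
\[
\sum_k\|y_{k+1}-y_k\|\leq L\|y_0\|
\]
whenever each $y_{k+1}$ is obtained from $y_k$ by one of the projections. In our case $L$ does not depend on $D$: the part of $\zz$ orthogonal to all $\uu_i$ splits off, is fixed by the $\Pi_{ij}$ and is annihilated by $\Pi_0$.

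Let $\Phi(y)$ be the supremum of these lengths over all sequences with $y_0=y$. This construction is familiar from the theory of convergent matrix products \cite{VEB}. As a supremum of seminorms, $\Phi$ is a seminorm, and $\Phi(y)\leq L\|y\|$. It is unchanged when a constant is added to all $\beta_i$. Each of our projections satisfies
\[
\Phi(\Pi y)\leq\Phi(y)-\|\Pi y-y\| .
\]
By (\ref{cone}), for small $t>0$ the point $y-tM\gamma$ is a convex combination of $y$ and its projections. Convexity and the triangle inequality give
\begin{equation}
\Phi(y-tM\gamma)\leq\Phi(y)-t\|M\gamma\|\leq\Phi(y)-ct\Gamma .
\label{phi}
\end{equation}

Define
\[
\Psi(\WW)=\min_{b^*\in B(\xx)}\Phi(b-b^*,\zz).
\]
By (\ref{lip}) and (\ref{spread}), respectively,
\begin{equation}
|\Psi(\WW)-\Psi(\WW')|\leq C|\WW-\WW'|,\qquad0\leq\Psi(\WW)\leq C(|\WW-\UU|+r).
\label{psi}
\end{equation}
When $\WW$ moves to $\WW+t\FF$, (\ref{lip}) allows us to keep the minimizing $b^*$ admissible by changing it by at most $Crt\Gamma$. Together with (\ref{lin}) and (\ref{phi}), this yields
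\[
\Psi(\WW+t\FF)\leq\Psi(\WW)-ct\Gamma+C(\varrho+r)t\Gamma+o(t).
\]
We fix $\varrho$ so small that $2C\varrho\leq c/2$ in this inequality. A Lipschitz function is differentiable almost everywhere, so, with a new $c$,
\begin{equation}
\nabla\Psi\cdot\FF\leq-c\,\Gamma\qquad\text{almost everywhere.}
\label{decay}
\end{equation}
The decrease is linear in $\Gamma$, which is what allows $\Psi$ to bound a length.

\medskip\noindent\emph{Step 4: The online algorithm.}
Let $\tilde\xx_i=\xx_i-\frac1N\sum_j\xx_j$ be the centered sites, and let
\[
\mathcal K=\Big\{\WW:\ |\WW-\UU|\leq\frac\varrho2,\quad\max_i|\tilde\xx_i-\tilde\xx_i(0)|\leq\frac\ell{4A}\Big\}.
\]
For $r\leq\varrho/2$ this set contains $\WW(0)$. Let $T$ be the first time at which the codebook is outside $\mathcal K$. In a neighborhood $\mathcal K'$ of $\mathcal K$ we have $|\WW-\UU|<\varrho$, and all distances between sites lie between $\ell/(4A)$ and $2\ell$. Constants $C'$ may also depend on $D$, $E$, $R$ and $\WW(0)$.

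If a codebook in $\mathcal K'$ is moved by $\delta$, the winner changes only within slabs of width $C'\delta$, one for each pair of neurons. Hence $\FF$ and $\Gamma$ change by at most $C'\omega(\delta)$. Let $\Psi_\delta$ be the convolution of $\Psi$ with a fixed smooth, compactly supported probability kernel scaled by $\delta$. For small $\delta,\delta'$, on and near $\mathcal K$, (\ref{psi}) and (\ref{decay}) give
\[
|\Psi_\delta-\Psi_{\delta'}|\leq C'|\delta-\delta'|,\qquad|\nabla\Psi_\delta|\leq C',\qquad|\nabla^2\Psi_\delta|\leq C'/\delta,
\]
\[
\nabla\Psi_\delta\cdot\FF\leq-c\,\Gamma+C'\omega(\delta).
\]

Write $\WW(n+1)=\WW(n)+\epsilon_n\big(\FF(\WW(n))+\zeta_n\big)$. For $n<T$ the $\zeta_n$ are martingale differences bounded by $C'$. Put $\delta_n=\sqrt{\epsilon_n}$, $\psi_n=\Psi_{\delta_n}(\WW(n))$ and $\Gamma_n=\Gamma(\WW(n))$. If $S$ is small, so is $\epsilon_0$, and Taylor's formula gives for $n<T$
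\begin{align}
\psi_{n+1}\leq\psi_n&-c\,\epsilon_n\Gamma_n+\epsilon_n\nabla\Psi_{\delta_n}(\WW(n))\cdot\zeta_n\nonumber\\
&+C'\big(\epsilon_n\omega(\delta_n)+\epsilon_n^{3/2}+\delta_n-\delta_{n+1}\big).
\label{step}
\end{align}
Fix $\eta>0$. By (\ref{rates}) and (\ref{psi}), for small $S$ the terms in the second line sum to at most $r$, and $\psi_0\leq Cr$. The martingales $\sum\epsilon_n\zeta_n$ and $\sum\epsilon_n\nabla\Psi_{\delta_n}\cdot\zeta_n$, stopped at $T$, have second moments at most $C'S$. They converge almost surely. By Doob's inequality, for small $S$ both stay below $r\min(1,\ell)$ in norm with probability at least $1-\eta$. On this event, summing (\ref{step}) and using $\psi_n\geq0$ gives
\begin{equation}
\sum_{n<T}\epsilon_n\Gamma_n\leq Cr .
\label{length}
\end{equation}

By (\ref{avg}), the averaged step of $\tilde\xx_i$ is $-Ng_i\tilde\xx_i+\sum_jg_j\tilde\xx_j$, which is at most $C\ell\Gamma$ in norm on $\mathcal K$. Hence, for all finite $n\leq T$,
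\[
|\WW(n)-\UU|\leq Cr,\qquad|\tilde\xx_i(n)-\tilde\xx_i(0)|\leq Cr\ell .
\]
If $Cr<\min(\varrho/2,1/(4A))$, these bounds exclude leaving $\mathcal K$, so $T=\infty$. By (\ref{length}) the averaged steps are then absolutely summable, and $\WW(n)$ converges to some $\WW^*\in\mathcal K$. Since $\Gamma$ is continuous and $\sum\epsilon_n=\infty$, (\ref{length}) forces $\Gamma(\WW^*)=0$. In the original units we have proved the following.

\begin{result}\label{thm:conv}
There is a constant $C$, depending only on $N$ and the scalar products $\uu_i\cdot\uu_j$, with the following property. Assume (A1)--(A3) and $R\geq CA$, and let $\eta>0$. If $S$ is below a positive threshold depending on $\eta$, $E$ and the starting configuration, then with probability at least $1-\eta$ the WRNG with parameters (\ref{par}) converges to a codebook $\WW^*$ with
\[
H=\ln N .
\]
Its centroid is $\mm$, and its centered sites satisfy $|\tilde\xx_i^*-\tilde\xx_i(0)|\leq C\ell/R$.
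\end{result}

\subsection{Discussion of the result and comparison with the conscience mechanism}

The length of a weight vector plays the part of the conscience in \cite{DeS}. A neuron that wins too often moves outward, away from the data, and then wins less often. The winner is still the nearest neuron, and no counter is stored. Neither the parameters nor the constant $C$ depend on $P$ or on its dimension. Assumption (A1) admits separated clusters, singular measures and mixtures of curved manifolds of different dimensions.

\medskip\noindent\emph{Distortion.}
The weight vectors lie far from the data, so they cannot themselves serve as reconstruction points. Two spare coordinates remedy this, by the classical fact that a section of a Voronoi diagram is a diagram with biases.

Let the data satisfy (A1) in $E=\RR^d$, $d\geq1$, and append two zeros to every stimulus. Choose distinct points $\xx_i(0)$ in the unit ball of $\RR^d$ and start from
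\[
\ww_i(0)=\Big(\xx_i(0),\ R\cos\frac{2\pi i}N,\ R\sin\frac{2\pi i}N\Big).
\]
Theorem~\ref{thm:conv} applies with $C$ depending only on $N$. We reconstruct a stimulus by the first $d$ coordinates $\xx_s^*$ of the winner.

For sites $\xx$, let $\mathcal W(\xx)^2$ be the least value of $\langle|\vv-\xx_j|^2\rangle$ over all joint distributions of $\vv\sim P$ and a uniformly distributed index $j$. Thus $\mathcal W(\xx)$ is the Wasserstein distance from $P$ to the uniform measure on the sites. In such a joint distribution, the spare coordinates contribute a fixed amount to $\langle|\vv-\ww_j^*|^2\rangle$. The winner minimizes this expression and is uniformly distributed, so it attains $\mathcal W(\xx^*)$. Translating the sites so that their mean is $\mm$ cannot increase $\mathcal W$. The last assertion of Theorem~\ref{thm:conv}, with $\ell\leq2$, and the triangle inequality therefore give
\begin{equation}
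\big\langle|\vv-\xx_s^*|^2\big\rangle^{1/2}=\mathcal W(\xx^*)\leq\mathcal W(\xx(0))+\frac{2C}R .
\label{dist}
\end{equation}
Every equiprobable quantizer with $N$ cells has mean squared error at least $\inf_\xx\mathcal W(\xx)^2$, and this infimum is approached by distinct points in the unit ball. So for suitable starting sites and large $R$, the WRNG attains $H=\ln N$ with a distortion arbitrarily close to the least possible at that entropy.

If the starting sites are simply $N$ random stimuli, the expectation of $\mathcal W(\xx(0))^2$ is $O(N^{-2/d})$ for each fixed $d\geq5$ \cite{FG}. For data with a density, this is the order of the unconstrained optimum.

\medskip\noindent\emph{Size of the starting radius.}
We have no useful bound on $L$ in terms of $N$. It can be avoided for log-concave data, which include the test density $\prod_i\sin(\pi x_i)$ of \cite{CV}. Suppose that $P$ has a log-concave density on $E$, that $\omega(t)\leq Kt$, and that the $\uu_i$ form a regular polygon. The eigenvalues of $M$ then lie in $[3/8,N+1]$. In this paragraph $C$ denotes a polynomial in $N$, $K$ and $A$, and we work in $\mathcal K'$.

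For $\beta=b-b^*$ put $\sigma=\max\beta_i-\min\beta_i$ and $\theta=\sigma/(r\ell)$. Each $f_{ij}$ is at most the probability of a slab, so $f_{ij}\leq2KA\theta$ and $|g|\leq C\min(\theta,1)$. If $\sigma>0$, let $J$ consist of the indices above the largest gap among the $\beta_i$, and form $Q$ as in (\ref{Q}) from $b^*$. The gap is at least $\sigma/N$. Hence the stimuli with $0<Q<\sigma/N$ pass from $J$ to its complement when $b^*$ is replaced by $b$. Let $\mu$ be their probability.

The isoperimetric inequality of \cite{LS} states that for a log-concave measure on a convex set of diameter at most $2r$, the complement of two sets at distance $t$ has at least $t/r$ times the smaller of their masses. Since $Q$ is $2\ell$-Lipschitz, we get $\mu\geq\frac\theta{2N}(\frac1N-\mu)$, and so $\mu\geq\min(\theta,1)/(4N^2)$. By (\ref{flow}), $\beta\cdot g\geq\mu\sigma/N$. As $\sigma$ and $r\ell$ are bounded, it follows that
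\[
\beta\cdot g\geq(\sigma|g|+\sigma^2)/C .
\]
Let $\beta^\circ$ be $\beta$ minus its mean. In the direction $-M\gamma$, the one-sided derivative of $|\beta^\circ|$ is now at most $-|g|/C+\sqrt N|\zz|$. For $(\beta^\circ,\zz)\neq0$, that of $\|(\beta^\circ,\zz)\|$ is
\[
-\frac{\beta\cdot g+|\zz|^2}{\|(\beta^\circ,\zz)\|}\leq-\frac{|\zz|}C ,
\]
and otherwise $\gamma=0$. Thus, for a sufficiently large polynomial $C_1$, the seminorm $|\beta^\circ|+C_1\|(\beta^\circ,\zz)\|$ decreases at rate at least $\Gamma/C$. It can replace $\Phi$ in Steps 3 and 4, where all constants that restrict $r$ are then polynomial. Under these assumptions a radius $R$ polynomial in $N$, $K$ and $A$ suffices in Theorem~\ref{thm:conv}.

\medskip\noindent\emph{Restrictions.}
The theorem does not cover a codebook that starts inside the data cloud. In (\ref{dist}) the network learns the optimal equiprobable cells for nearly the given sites; it does not optimize the sites. Finally, there is no conflict with the instability seen in \cite{CV} for $|\xi|\geq1$, because the simulations reported there use $\lambda=1.5$ and learning rates of at least $0.05$.

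\section{All other parameter values}

We now show that (\ref{par}) is essentially the only exact setting, even if the parameters may be tuned to the data. As in \cite{CV}, the weight vectors lie in the data space $\RR^d$. Let $\mathcal P$ be the space of smooth positive densities on the closed unit cube, with the $C^\infty$ topology. A property holds for \emph{generic} $P$ if it holds outside a countable union of closed nowhere dense subsets of $\mathcal P$. By Baire's theorem such densities are dense.

A codebook is in \emph{general position} if its vectors are distinct and no two different pairs of them have the same bisecting hyperplane. We assume $N\geq2d+5$ and put $q=e^{-1/\lambda}\in(0,1]$.

A codebook is stationary and equiprobable exactly when the following $Nd+N-1$ functions of $\vv$ have mean zero:
\begin{equation}
\text{the components of }\mathbf G_1,\dots,\mathbf G_N,\qquad\text{and}\qquad\delta_{is}-\frac1N\quad(i<N).
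\label{fun}
\end{equation}
The unknowns $(\WW,q,\kappa,\xi)$ number only $Nd+3$. We have to find out how many of the equations are independent. On each region where the ranks are constant, (\ref{rule}) gives $\mathbf G_i=a_{k_i}\vv+\text{const}$, with
\[
a_0=1+\xi-\kappa\sum_{k=1}^{N-1}q^k,\qquad a_k=q^k\quad(k\geq1).
\]

Suppose first that $a_0=a_1=a_2$. Then $q=1$ and $\xi=\kappa(N-1)$, so that
\[
\FF_i=\mm-\ww_i+\kappa Np_i(\bar\ww-\ww_i).
\]
For an equiprobable codebook, $\FF_i-\FF_j=-(1+\kappa)(\ww_i-\ww_j)$. Stationarity forces $\kappa=-1$, which is the setting (\ref{par}).

In all other cases $a_k\neq a_{k+1}$ for $k=0$ or $k=1$. Let $Y$ be the set of points $(\WW,q,\kappa,\xi)$ with this property for which $\WW$ is in general position and every neuron wins on an open part of the cube. At a point of $Y$, consider a linear relation
\[
\sum_i\mathbf y_i\cdot\mathbf G_i(\vv)+\sum_{i<N}c_i\Big(\delta_{is}-\frac1N\Big)=0
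\]
that holds almost everywhere in the cube. If all $\mathbf y_i$ vanish, evaluation on the $N$ receptive fields shows that all $c_i$ vanish. So a relation is determined by its $\mathbf y_i$. Taking the gradient in $\vv$ gives $\sum_ia_{k_i}\mathbf y_i=0$ on every region of constant ranks.

Any two such regions can be joined within the cube by a path that crosses one bisector at a time. By general position, each crossing exchanges just two neurons $i,j$ of consecutive ranks. If these ranks are $k$ and $k+1$, subtracting the two gradient equations gives $(a_k-a_{k+1})(\mathbf y_i-\mathbf y_j)=0$, so $\mathbf y_i=\mathbf y_j$. No other crossing changes the set of the $k+1$ nearest neurons. Hence the set of values $\mathbf y_i$ carried by these neurons is the same throughout the cube. Every neuron wins somewhere, so the $\mathbf y_i$ take at most $k+1\leq2$ different values.

The linear space of relations is thus covered by finitely many subspaces of dimension at most $2d$, and so has dimension at most $2d$. Among the functions (\ref{fun}), at least $Nd+N-1-2d\geq Nd+4$ are linearly independent.

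Choose $n=Nd+4$ independent ones, $f_1,\dots,f_n$, and smooth functions $\varphi_1,\dots,\varphi_n$ such that the matrix $\Lambda=(\int f_i\varphi_j\,d\vv)$ is invertible. The integrals of the $f_i$ against a bounded function are locally Lipschitz in $(\WW,q,\kappa,\xi)$, because moving the codebook by $\delta$ changes the ranks only on a volume $O(\delta)$. In particular, $\Lambda$ stays invertible on a compact neighborhood $Y_0\subset Y$ of the given point.

Let $\mathcal P_0$ be the set of densities for which some point of $Y_0$ is stationary and equiprobable. It is closed, since $Y_0$ is compact. Take any $P\in\mathcal P$ and small $t\in\RR^n$. If $P+\sum_jt_j\varphi_j$, after normalization, belongs to $\mathcal P_0$, then
\[
t=-\Lambda^{-1}\Big(\int f_iP\,d\vv\Big)_{i\leq n}
\]
at some point of $Y_0$. The right-hand side is a Lipschitz map from a subset of $\RR^{n-1}$ to $\RR^n$, so its image has measure zero. Hence $\mathcal P_0$ has no interior. Countably many neighborhoods $Y_0$ cover $Y$, and we obtain the following.

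\begin{result}\label{thm:unique}
Let $N\geq2d+5$. For a generic smooth positive density on the $d$-dimensional cube, and simultaneously for all $(\lambda,\kappa,\xi)\neq(\infty,-1,1-N)$, every stationary codebook of the WRNG that is in general position in $\RR^d$ has $H<\ln N$.
\end{result}

The theorem gives no uniform size for the entropy deficit, and it does not treat codebooks with coinciding bisectors.

\section{Conclusions}

Winner relaxing learning can attain the information-theoretic bound with finitely many neurons. With infinite neighborhood range, $\kappa=-1$ and $\xi=1-N$, a suitably started and slowly learning network converges with high probability to an exactly equiprobable code, for all bounded data that give no mass to hyperplanes. It needs no estimate of the density, the firing rates or the dimension. For generic smooth densities, $N\geq2d+5$ and codebooks in general position, no other setting is exact. In particular the diagonal term, which drops out of the continuum magnification law, is then necessary. It remains open whether a schedule for the three parameters can lead from an arbitrary initial codebook to the region where convergence is proved.

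\begin{thebibliography}{99}
\bibitem{Ah} S.C. Ahalt, A.K. Krishnamurthy, P. Chen, D.E. Melton, Competitive learning algorithms for vector quantization, Neural Networks 3 (1990) 277--290.
\bibitem{AHA} F. Aurenhammer, F. Hoffmann, B. Aronov, Minkowski-type theorems and least-squares clustering, Algorithmica 20 (1998) 61--76.
\bibitem{BK} M. Bansil, J. Kitagawa, Quantitative stability in the geometry of semi-discrete optimal transport, arXiv:2002.02022.
\bibitem{BDH} H.-U. Bauer, R. Der, M. Herrmann, Controlling the magnification factor of self-organizing feature maps, Neural Computation 8 (1996) 757--771.
\bibitem{Cl} J.C. Claussen, Winner-relaxing self-organizing maps, Neural Computation 17 (2005) 996--1009.
\bibitem{CV} J.C. Claussen, T. Villmann, Magnification control in winner relaxing neural gas, Neurocomputing 63 (2005) 125--137; arXiv:cond-mat/0609516.
\bibitem{DeS} D. DeSieno, Adding a conscience to competitive learning, Proc. IEEE Int. Conf. on Neural Networks (1988) 117--124.
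\bibitem{FG} N. Fournier, A. Guillin, On the rate of convergence in Wasserstein distance of the empirical measure, Probab. Theory Related Fields 162 (2015) 707--738.
\bibitem{GCPB} A. Genevay, M. Cuturi, G. Peyr\'e, F. Bach, Stochastic optimization for large-scale optimal transport, Advances in Neural Information Processing Systems 29 (2016).
\bibitem{GT} C.S. G\"unt\"urk, N.T. Thao, Unrestricted (random) products of projections in Hilbert space: regularity, absolute convergence of trajectories and statistics of displacements, Pure Appl. Funct. Anal.; \texttt{cims.nyu.edu/\~{}gunturk/GunturkThao\_PAFA.pdf}.
\bibitem{HHV} B. Hammer, A. Hasenfuss, T. Villmann, Magnification control for batch neural gas, Neurocomputing 70 (2007) 1225--1234.
\bibitem{KMT} J. Kitagawa, Q. M\'erigot, B. Thibert, Convergence of a Newton algorithm for semi-discrete optimal transport, J. Eur. Math. Soc. 21 (2019) 2603--2651.
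\bibitem{LS} L. Lov\'asz, M. Simonovits, Random walks in a convex body and an improved volume algorithm, Random Structures Algorithms 4 (1993) 359--412.
\bibitem{MBS} T. Martinetz, S. Berkovich, K. Schulten, `Neural-gas' network for vector quantization and its application to time-series prediction, IEEE Trans. Neural Networks 4 (1993) 558--569.
\bibitem{vH} M.M. Van Hulle, Faithful Representations and Topographic Maps, Wiley, New York, 2000.
\bibitem{VC} T. Villmann, J.C. Claussen, Magnification control in self-organizing maps and neural gas, Neural Computation 18 (2006) 446--469.
\bibitem{VEB} A. Vladimirov, L. Elsner, W.-J. Beyn, Stability and paracontractivity of discrete linear inclusions, Linear Algebra Appl. 312 (2000) 125--134.
\end{thebibliography}
\end{document}
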